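# The Random Scan Beta/Binomial Gibbs Sampler Without Orthogonal Polynomials

Claude

*Autonomous unpublished manuscript*

*Abstract.* Diaconis, Khare and Saloff-Coste gave total variation bounds showing that the random scan beta/binomial Gibbs sampler converges in order $n$ steps. We give an elementary proof. Many sweeps with $n$ trials act like one sweep with a random number of trials, and a sweep with no trials forgets its starting point. Computing a single mean then gives an upper bound which is smaller than theirs and holds at all times, from all starting states. We also prove their lower bound with its stated constant $1/3$, which the published argument does not reach.

## 1. THE BETA/BINOMIAL EXAMPLE

Fix $n\ge1$ and let $f(x,\theta)=\binom nx\theta^x(1-\theta)^{n-x}$ on $\{0,\dots,n\}\times[0,1]$. Let $P_1$ redraw $\theta$ from Beta$(x+1,n-x+1)$, and let $P_2$ redraw $x$ from Binomial$(n,\theta)$. Both preserve $f$. The random scan chain is $\bar K=\frac12(P_1+P_2)$. In a product of kernels, the leftmost move is made first. Put

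$$\beta=\frac n{n+2},\qquad \lambda=\frac{1+\sqrt\beta}2,\qquad \gamma=1-\frac1{n+2}.$$

Proposition 1 of Diaconis, Khare and Saloff-Coste [3] states that, for $\theta\ge\frac12$,

$$\|\bar K^\ell_{n,\theta}-f\|_{\rm TV}\ge\tfrac13\gamma^\ell\qquad\forall \ell\ge1,\tag{1}$$

$$\|\bar K^\ell_{n,\theta}-f\|_{\rm TV}\le3e^{-(\ell-1)/8}+\frac{10}{\sqrt\beta}\,\lambda^{\ell-1}\qquad\forall\ell\ge\frac{3n}4.\tag{2}$$

Their proof of (2) rests on the systematic scan estimates of [2], which come from diagonalizing the marginal chains with Hahn and Jacobi polynomials. These estimates apply after order $n$ sweeps, and Azuma's inequality disposes of the scans with fewer sweeps. One counting lemma will replace all of this and give the following.

PROPOSITION 1. *For all $n\ge1$ and $\ell\ge1$,*

$$\|\bar K^\ell_{x,\theta}-f\|_{\rm TV}\le\frac3\beta\,\lambda^{\ell-1}\qquad\forall x,\theta,\tag{3}$$

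*and*

$$\|\bar K^\ell_{n,\theta}-f\|_{\rm TV}\ge\frac14\lambda^\ell+2^{-\ell-1}\qquad\forall\theta\ge\frac12.\tag{4}$$

REMARK. Since $\beta\ge\frac13$, we have $3/\beta\le3\sqrt3/\sqrt\beta<10/\sqrt\beta$. Thus (3) implies (2), and (4) shows that the rate $\lambda$ is exact.

The argument for (1) in [3] applies the bound $|\phi(n,\theta)|\lambda^\ell/(2\|\phi\|_\infty)$ of [2, Lemma 2.1] to the eigenfunction $\phi=(x-\frac n2)+\sqrt{n(n+2)}(\theta-\frac12)$. At $\theta=\frac12$ the resulting constant is $n/(2n+2\sqrt{n(n+2)})$, which is below $\frac14$. So that argument gives less than (4) there, and does not establish (1). Nevertheless (1) is true. Sections 2 and 3 prove Proposition 1, and Section 4 supplies the missing estimate.

## 2. RANDOM STAIRCASES

For $k\ge0$, let $M_k$ be the following kernel on $[0,1]$: from $\theta$, draw $x$ from Binomial$(k,\theta)$, then draw $\theta'$ from Beta$(x+1,k-x+1)$. A sweep $P_2P_1$ moves $\theta$ by $M_n$, while $M_0$ draws a fresh uniform variable.

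LEMMA 1. *For each $j\ge1$ there are weights $w_k\ge0$ with sum one such that*

$$M_n^j=\sum_{k=0}^nw_kM_k\qquad\text{and}\qquad 1-w_0\le3\beta^j.$$

PROOF. Sort two independent uniform samples from $[0,1]$ to get *jump points* $U_1<\dots<U_k$ and *heights* $V_0<\dots<V_k$. The *$k$-staircase* is the random increasing step function

$$F(\theta)=V_x,\qquad x=\#\{i:U_i<\theta\}.$$

As on Bayes' billiard table, $x$ is binomial and $V_x$ is conditionally beta. So $F(\theta)$ has law $M_k(\theta,\cdot)$.

Let $G$ be an independent $n$-staircase, built from $U'$ and $V'$. Then $G(F(\theta))=V'_{\sigma(x)}$, where $\sigma(r)=\#\{i:U'_i<V_r\}$. The map $\sigma$ records how $V$ and $U'$ interleave, and all interleavings are equally likely. Hence $\sigma$ is a uniformly chosen nondecreasing map from $\{0,\dots,k\}$ to $\{0,\dots,n\}$, independent of $(U,V')$.

Such a map is specified by its set of ascents $A=\{r\ge1:\sigma(r)>\sigma(r-1)\}$ and its range $B$. The only constraint on these sets is $|B|=|A|+1$. Given $|A|=i$, they are therefore independent uniform subsets of sizes $i$ and $i+1$. Now $G\circ F$ has jump points $(U_r)_{r\in A}$ and heights $(V'_r)_{r\in B}$, and a random subsample of a uniform sample is a uniform sample. So, given $|A|=i$, the map $G\circ F$ is an $i$-staircase. Thus $M_kM_n$ is a mixture of $M_0,\dots,M_n$, and by induction so is $M_n^j$.

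The mean of $M_k(\theta,\cdot)$ is $(k\theta+1)/(k+2)$, so $M_k$ multiplies the function $\theta-\frac12$ by $k/(k+2)$. Applying the mixture to this function gives

$$\beta^j=\sum_kw_k\frac k{k+2}\ge\frac{1-w_0}3.\qquad\square$$

REMARK. The $M_k$ are the Bernstein–Durrmeyer operators, and the mixture property is known. Abel, Acu, Heilmann and Raşa [1, Theorem 1] compute the weights in $M_kM_n$ by differentiating a generating function. The last identity is one of the equations in their Corollary 8. The staircases give a proof in which no weight has to be computed.

Bounding the distance to stationarity by $1-w_0$ is an idea from population genetics. Ethier and Griffiths [5] do this with an analogous mixture for the Fleming–Viot process, where $k$ counts surviving lines of descent; see also [6]. The estimate $1-w_0\le3\beta^j$ is a discrete analog of an inequality of Tavaré [9].

## 3. THE RANDOM SCAN

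As in [3], we use $P_i^2=P_i$ to reduce the random word of $\ell$ updates to an alternating word. Call its length $R$. Each update after the first differs from its predecessor with chance $\frac12$, independently of the past. So $R-1$ is Binomial$(\ell-1,\frac12)$ and is independent of the first letter. By Pascal's rule,

$$P(R\in\{i,i+1\})=2^{1-\ell}\binom\ell i,\qquad 0\le i\le\ell.\tag{5}$$

PROOF OF PROPOSITION 1. If $\theta$ is uniform, then $P_2$ produces an exact draw from $f$. By Lemma 1, the block $(P_2P_1)^jP_2$ therefore brings any initial law within $3\beta^j$ of $f$. Further updates cannot increase the distance.

An alternating word of length $R\ge4$ contains this block with $j=\lfloor R/2\rfloor-1\ge(R-3)/2$. So, given the word, the distance is at most $3\beta^{(R-3)/2}$. This holds trivially for $R\le3$ as well. Averaging over the word gives (3):

$$\|\bar K^\ell_{x,\theta}-f\|_{\rm TV}\le\frac3\beta\,E\big[(\sqrt\beta)^{R-1}\big]=\frac3\beta\,\lambda^{\ell-1}.$$

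For (4), start at $(n,\theta_0)$ with $\theta_0\ge\frac12$. Let $g(x,\theta)=x/n$ for $\theta\ne\theta_0$, and let $g(x,\theta_0)=1$. Then $x/n\le g\le1$, and $g$ has mean $\frac12$ under $f$. The two updates satisfy

$$E\big(\theta-\tfrac12\mid x\big)=\beta\big(\tfrac xn-\tfrac12\big),\qquad E\big(\tfrac xn-\tfrac12\mid\theta\big)=\theta-\tfrac12.$$

Hence, given the word, the mean of $g-\frac12$ at time $\ell$ is at least $\frac12\beta^{\lfloor R/2\rfloor}$ if the word starts with $P_1$, and at least $0$ if it starts with $P_2$. It equals $\frac12$ if every letter is $P_2$, which has chance $2^{-\ell}$. So the distance is at least $\frac14E\beta^{\lfloor R/2\rfloor}+2^{-\ell-1}$. Summing (5) over even $i$ gives $E\beta^{\lfloor R/2\rfloor}=\lambda^\ell+(1-\lambda)^\ell\ge\lambda^\ell$. $\square$

## 4. THE CONSTANT 1/3

PROPOSITION 2. *The bound (1) holds for all $n\ge1$, $\ell\ge1$ and $\theta\ge\frac12$.*

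Keep the starting state $(n,\theta_0)$. Write $D$ for the distance at time $\ell$, and put $\varepsilon=2^{-\ell}$.

### 4.1 Reduction to $3\le\ell<n$

Since $\sqrt\beta\ge n/(n+1)$, we have $\lambda/\gamma\ge1+n/(2(n+1)^2)$. By (4) and Bernoulli's inequality,

$$\frac D{\gamma^\ell}\ge\frac14+\frac{\ell n}{8(n+1)^2}+\frac\varepsilon2.$$

For $\ell\le2$, the last term exceeds $\frac1{12}$. For $\ell\ge n$, the middle term is at least $\ell^2/(8(\ell+1)^2)$. This exceeds $\frac1{12}$ if $\ell\ge5$. If $\ell=3$ or $4$, it exceeds $\frac1{16}$, while $\varepsilon/2\ge\frac1{32}$. So (1) holds in all these cases.

From now on $3\le\ell<n$. Put

$$t=\frac{2\ell+5}{8(n+1)}\le\frac{11}{40}<\frac27,\qquad q(u)=\Big(\frac u{1+u}\Big)^2.$$

### 4.2 A Second Moment

Let $\nu$ be the law of $\theta$ at time $\ell$, given that the first letter is $P_1$. That first update draws from $M_n(1,\cdot)$, so $\nu=E\,M_n^J(1,\cdot)$ with $J=\lceil R/2\rceil$. We claim that

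$$\int(1-\theta)^2\,d\nu\le2q(t).\tag{6}$$

Write $s=1-\theta$. In one step of $M_n$,

$$E(s'\mid s)=\frac{ns+1}{n+2},\qquad E(s'^2\mid s)=\frac{n(n-1)s^2+4ns+2}{(n+2)(n+3)}.$$

So the pair of bounds $Es\le m$, $Es^2\le2m^2$ passes to $s'$ with $m'=(nm+1)/(n+2)$. If $m=j/(n+1+j)$, then $m'\le(j+1)/(n+2+j)$. Starting from $s=0$, induction gives $Es^2\le q(j/(n+1))$ after $j$ steps.

By (5), $2J-1$ is a Binomial$(\ell,\frac12)$ variable conditioned to be odd. For $\ell\ge3$ the conditioning preserves the first two moments, because $\sum_i(-1)^i\binom\ell i i^p=0$ for $p<\ell$. Hence

$$EJ^2=\frac{(\ell+2)^2+\ell}{16}\le\Big(\frac{2\ell+5}8\Big)^2.$$

The function $z\mapsto q(\sqrt z)$ has derivative $(1+\sqrt z)^{-3}$, so it is increasing and concave. Jensen's inequality now gives (6).

### 4.3 Two Test Sets

PROOF OF PROPOSITION 2. Put $a=\nu[0,\frac12]$ and $b=\nu[0,\frac56]$. By Lemma 1, $\nu$ is a mixture of the laws $M_k(1,\cdot)=\text{Beta}(k+1,1)$. Such a law gives mass $c^{k+1}$ to $[0,c]$ and has $E(1-\theta)^2=2/((k+2)(k+3))$. Moreover,

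$$(k+2)(k+3)\Big[\big(\tfrac56\big)^{k+1}+4\big(\tfrac12\big)^{k+1}\Big]\le\frac{45}2\qquad\forall k\ge0.$$

Indeed, the values for $k=0,\dots,8$, rounded up, are $17$, $20.4$, $21.6$, $22.0$, $22.2$, $22.3$, $22.4$, $22.4$, $22.2$. They decrease from there, since $\frac56\cdot\frac{k+4}{k+2}\le1$ for $k\ge8$. Mixing over $k$ and using (6),

$$b+4a\le\tfrac{45}2\,q(t).\tag{7}$$

Now test on the sets $\{\theta>c\}\cup\{\theta=\theta_0\}$ for $c=\frac56$ and $c=\frac12$. With chance $\varepsilon$ every letter is $P_2$, and the chain ends in both sets. Any other word starting with $P_2$ ends in $\{\theta>\frac12\}$ with chance at least $\frac12$. This follows from Lemma 1, since a staircase has $F(\theta_0)\ge F(\frac12)$, and $F(\frac12)$ has a density symmetric about $\frac12$. Therefore

$$D\ge\frac13-\frac b2+\varepsilon,\qquad D\ge\frac14-\frac a2+\frac\varepsilon2.$$

Apply (7) to the first inequality, and then to the average of the two with weights $\frac15$ and $\frac45$. This gives

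$$3D-\tfrac95\varepsilon\ge\max\Big\{1-\tfrac{135}4q(t),\ \tfrac45-\tfrac{27}4q(t)\Big\}.$$

We have $\gamma^\ell=h_\ell(t)$, where $h_\ell(u)=\big(1+\frac{8u}{2\ell+5}\big)^{-\ell}$. So it suffices to show that

$$h_\ell(u)-\tfrac95\varepsilon\le\begin{cases}1-\frac{135}4q(u),&0\le u\le\frac3{32},\\[3pt] \frac45-\frac{27}4q(u),&\frac3{32}\le u\le\frac27.\end{cases}$$

Both $h_\ell$ and $q$ are convex on $[0,\frac12]$, so only the endpoints need checking. The case $u=0$ is clear. At $u=\frac3{32}$ we have $q=(\frac3{35})^2$, and both right sides exceed $\frac34$. At $u=\frac27$ the right side is $\frac7{15}$. It remains to check that

$$h_\ell\big(\tfrac3{32}\big)\le\tfrac34+\tfrac95\varepsilon,\qquad h_\ell\big(\tfrac27\big)\le\tfrac7{15}+\tfrac95\varepsilon.$$

The table does this for $3\le\ell\le9$.

| $\ell$ | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|
| $h_\ell(3/32)$, rounded up | .821 | .800 | .784 | .772 | .763 | .756 | .750 |
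| $h_\ell(2/7)$, rounded up | .568 | .524 | .493 | .470 | .452 | .438 | .427 |
| $9\varepsilon/5$, rounded down | .225 | .112 | .056 | .028 | .014 | .007 | .003 |

At $\ell=9$ both inequalities hold without the $\varepsilon$ term. They then hold for all larger $\ell$, because $h_\ell(u)$ decreases in $\ell$. Indeed, with $y=\ell+\frac52$, the quantity $-\log h_\ell(u)$ is the product of the increasing factors $\ell/y$ and $y\log(1+4u/y)$. $\square$

## 5. COMPARISON WITH OTHER WORK

Monotone coupling is another way to avoid diagonalization. It is developed by Diaconis, Khare and Saloff-Coste [4] and by Khare and Mukherjee [7]. For the present $x$-chain, bounding the chance that two ordered copies differ by their expected gap gives $n\beta^j$. The factor $n$ leads to order $n\log n$ steps, so this bound does not recover (2). Staircases are also a monotone coupling. Keeping track of their number of jumps is what replaces $n$ by $3$.

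Finally, $\lambda=1-\frac1{2(n+2)}+O(n^{-2})$; the factor $2$ is missing from the expansion in the remark after Proposition 1 of [3]. By (3) and (4), one systematic sweep, with rate $\beta$, is worth about four random scan steps for large $n$. This agrees with Qin and Jones [8], who show that the systematic scan has the better $L^2$ rate for general two-component Gibbs samplers.
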